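# Gap-Optimal Exploration in Linear MDPs via Layered Langevin Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Ishfaq et al. (2024a) explore linear Markov decision processes (MDPs) with Langevin Monte Carlo (LMC) and state a regret bound of $\tilde O(d^{3/2}H^{3/2}\sqrt T)$, for dimension $d$, horizon $H$ and $T$ steps. We give a layered, polynomial-time LMC algorithm whose regret adapts to the action gaps and to the transition variance. Let $m=\min\{d,\lceil\log_2|\mathcal A|\rceil\}$, where $\mathcal A$ is the action set. If the initial states are fixed in advance and the smallest positive gap is $\Delta_{\min}$, the regret is $\tilde O(mdH^3/\Delta_{\min}+md^2H^3)$, which is polylogarithmic in $T$. We prove a lower bound matching the leading term. The best earlier upper and lower bounds differed by a factor $d$. The full guarantee charges each feature direction according to its own gap and also covers MDPs with no minimum gap. Up to logarithms it never exceeds $d^{3/2}H^{3/2}\sqrt T$, at any confidence level, even with adaptive initial states.

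## 1 Introduction

Langevin Monte Carlo is an appealing tool for exploration because noisy gradient steps replace explicit posterior computations. For linear MDPs, the main theorem of Ishfaq et al. (2024a) gives their algorithm LMC-LSVI regret $\tilde O(d^{3/2}H^{3/2}\sqrt T)$ with constant probability. A multi-sample variant covers other confidence levels. Ishfaq et al. (2024b) lowered the rate to $\tilde O(dH^{3/2}\sqrt T)$, and methods based on upper confidence bounds reach the leading term $dH\sqrt T$ (He et al., 2023; Agarwal et al., 2023).

These bounds grow as $\sqrt T$ even when bad actions are easy to recognize. In tabular MDPs, an action with gap $\Delta$ costs only about $H^2/\Delta$, up to logarithms (Simchowitz and Jamieson, 2019; Chen et al., 2025). Less is known with linear features. Zhang, Zheng and Xue (2026) obtain the leading term $d^2H^3/\Delta_{\min}$ and the lower bound $\Omega(dH^3\log K/\Delta_{\min})$ over $K$ episodes. This leaves the dependence on $d$ open, and it charges every direction at the smallest gap.

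**Main contributions.** We propose Layered LMC-LSVI, in which all regressions and confidence widths are computed by Langevin chains. Theorem 4.3 bounds its regret by a sum of $dH$ inverse gaps, one for each step and feature direction, scaled by the total transition variance. The algorithm knows neither the gaps nor the variance.

The leading term is at most $\tilde O(mdH^3/\Delta_{\min})$, and Theorem 4.5 proves the lower bound $\Omega(mdH^3/\Delta_{\min})$. The correct dependence on $d$ is therefore linear for polynomially many actions and quadratic for exponentially many. A worst-case improvement of the theorem of Ishfaq et al. (2024a) follows as a special case.

Tight widths require data whose design does not depend on their own noise, which we arrange with nested levels. Logarithmic regret also requires suitable estimates at rarely visited states. We therefore let the level rise *within* an episode, at a randomized threshold. This preserves independence and lets us charge an episode's regret to the information gathered after its first mistake.

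## 2 Preliminary

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\|u\|_A^2=u^\top Au$. The projection of $y$ onto $[a,b]$ is $[y]_{[a,b]}$. The symbol $\tilde O$ hides powers of $\log(2dHK/\delta)$ and nothing that depends on $|\mathcal A|$.

An episodic MDP has a standard Borel state space $\mathcal S$, a finite action set with $|\mathcal A|\ge2$, kernels $\mathbb P_h$ and deterministic rewards $r_h\in[0,1]$, for $h\in[H]$. Kernels and rewards are unknown. Put
$$\mathbb T_hf=r_h+\mathbb P_hf,\qquad \mathbb V_hf=\mathbb P_hf^2-(\mathbb P_hf)^2 .$$
Then $Q_h^*=\mathbb T_hV^*_{h+1}$, $V_h^*=\max_aQ^*_h$ and $V^*_{H+1}=0$. The gap of an action is $\Delta_h(x,a)=V_h^*(x)-Q_h^*(x,a)$.

Policies may be randomized and history dependent, and $V_1^\pi$ denotes the expected return. With $T=HK$,
$$\mathrm{Regret}(K)=\sum_{k=1}^K\big[V_1^*(x_1^k)-V_1^{\pi^k}(x_1^k)\big]=\sum_{k=1}^K\mathbb E_{\pi^k}\sum_{h=1}^H\Delta_h(x_h,a_h).$$
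The initial states are *oblivious* if they form an arbitrary sequence fixed in advance. They are *adaptive* if $x_1^k$ may depend on earlier episodes.

**Langevin Monte Carlo.** For a loss $L$, step size $\eta$ and inverse temperature $\beta$, the update is
$$w\leftarrow w-\eta\nabla L(w)+\sqrt{2\eta/\beta}\,Z,\qquad Z\sim\mathcal N(0,I).\tag{1}$$

## 3 Layered Langevin Monte Carlo for Reinforcement Learning

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be the known feature map. Set $\bar m=m$ for oblivious initial states and $\bar m=d$ for adaptive ones. For a large absolute constant $c_0$, the parameters are
$$\iota=\lceil c_0\log(2dHK/\delta)\rceil,\quad N=\lceil\log_2K\rceil+2,\quad M=m\iota^3,\quad D=dM\iota,\quad t=\bar m\iota,\quad\kappa=D/t,$$
$$R=4\iota H,\quad R_h=2\iota(2H-h),\quad C_\ell=\iota-11\ell,\quad\lambda=\frac1{dR^2},\quad\alpha=28\sqrt t,\quad\gamma=8R\sqrt D .$$

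**Chains.** Consider a loss $L(w)=\sum_i\omega_i(y_i-\phi_i^\top w)^2+\lambda\|w\|^2$, with minimizer $\hat w$ and Gram matrix $A=\lambda I+\sum_i\omega_i\phi_i\phi_i^\top$. A *chain* starts at $0$ and makes $J$ updates (1) with fresh noise, where
$$\beta=\tfrac12,\qquad\eta=\frac1{8\iota\lambda_{\max}(A)},\qquad J=\Big\lceil4\iota^2\frac{\lambda_{\max}(A)}{\lambda_{\min}(A)}\Big\rceil .$$

**Proposition 3.1.** With $S=I-2\eta A$, the output of a chain has law $\mathcal N\big((I-S^J)\hat w,\ (I-S^{2J})(I-\eta A)^{-1}A^{-1}\big)$.

A *fit* is the function $\phi^\top w$ given by one chain. A *spread* is $(\frac1M\sum_{j}(\phi^\top w^j)^2)^{1/2}$, where $w^1,\dots,w^M$ come from $M$ chains with all targets zero.

**Data.** Each episode $i$ receives a random label $z_i$. Each transition carries a level $\ell_h^i\in[N]$ and a weight $\omega_h^i$. For $0\le\ell\le N$, the training and held-out sets are
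$$\mathcal D_h^{k,\ell}=\{i<k:z_i=0,\ \ell_h^i\le\ell\},\qquad\mathcal H_h^{k,\ell}=\{i<k:z_i=\ell,\ \ell_h^i\le\ell\}.$$
Both are empty for $\ell=0$. We omit indices when they are clear. Let $\hat b_h^\ell$ be $\alpha$ times the spread on $\mathcal D_h^\ell$ with weights $\omega_h^i$. Let $\hat p_h^\ell$ be $\gamma$ times the spread on $\mathcal D_h^\ell$ with unit weights.

**Backups.** A target "$r+f$" means $y_i=r_h(x_h^i,a_h^i)+f(x_{h+1}^i)$, and a target "$f$" omits the reward. Given a target $y$, let $F_1$ be a weighted fit on $\mathcal H_h^{\ell-1}$ and $F_2$ a unit-weight fit on $\mathcal D_h^\ell$. Define
$$\mathsf U[y]=\min\{F_1+\hat b_h^{\ell-1},F_2+\hat p_h^\ell\},\qquad\mathsf L[y]=\max\{F_1-\hat b_h^{\ell-1},F_2-\hat p_h^\ell\}.$$
All value functions vanish at step $H+1$. Level $0$ has $\overline V_h^0=R_h$ and $\underline V_h^0=0$ for $h\le H$. For $\ell\ge1$, put $\hat s=\min\{\hat b_h^\ell,1\}+(\hat p_h^\ell)^2$ and
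$$\begin{aligned}
\overline Q_h^\ell&=\big[\mathsf U[r+\overline V^\ell_{h+1}]+C_\ell\hat s\big]_{[0,R_h]},&\overline V_h^\ell&=\max_a\overline Q_h^\ell,\\
\underline Q_h^\ell&=\big[\mathsf L[r+\underline V^\ell_{h+1}]-C_\ell\hat s\big]_{[0,H-h+1]},&\underline V_h^\ell&=\max_a\underline Q_h^\ell .
\end{aligned}\tag{2}$$
With $g_h^\ell=\overline Q_h^\ell-\underline Q_h^\ell$, the variance proxy and the weight function are
$$\begin{aligned}
v_h^\ell&=\big[2H\,\mathsf U[(\underline V_{h+1}^\ell)^2/(2H)]\big]_{[0,H^2]}-\big(\big[\mathsf L[\underline V_{h+1}^\ell]\big]_{[0,H]}\big)^2+\kappa Rg_h^\ell,\\
\Omega_h^\ell&=1/\max\{v_h^\ell,\ \kappa R\hat b_h^\ell,\ \kappa(\hat b_h^\ell)^2,\ 1/K\}.
\end{aligned}\tag{3}$$

**Algorithm 1 (Layered LMC-LSVI).** In each episode $k=1,\dots,K$:

1. Receive $x_1^k$. Compute (2) and (3) for every $\ell\in[N]$ and $h=H,\dots,1$.
2. Draw independent thresholds $\vartheta_1,\dots,\vartheta_{N-1}$ with $\Pr(\vartheta_\ell=j)=2^{1-j}$ for $j\ge2$. Set $\ell=1$.
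3. For $h=1,\dots,H$:
   - While $\ell<N$ and $(\overline V_h^{\ell-1}-\overline V_h^\ell)(x_h^k)>\vartheta_\ell(\overline V_h^\ell-\underline V_h^\ell)(x_h^k)$, increase $\ell$ by one.
   - Play the first maximizer $a_h^k$ of $\overline Q_h^\ell(x_h^k,\cdot)$. Store the transition with $\ell_h^k=\ell$ and $\omega_h^k=\Omega_h^\ell(x_h^k,a_h^k)$.
4. Draw $z_k$ uniformly from $\{0,\dots,N-1\}$.

Every Gram matrix has condition number at most $1+K^2/\lambda$. The number of arithmetic operations is thus polynomial in $d,H,K,|\mathcal A|$ and $\log(1/\delta)$.

## 4 Theoretical Analysis

**Definition 4.1 (Linear MDP; Jin et al., 2020).** There are vectors $\theta_h$ and signed measures $\mu_h=(\mu_h^{(1)},\dots,\mu_h^{(d)})$ with $r_h=\phi^\top\theta_h$ and $\mathbb P_h(\cdot\mid x,a)=\phi(x,a)^\top\mu_h(\cdot)$. Moreover $\|\phi\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\sum_j|\mu_h^{(j)}|(\mathcal S)^2\le d$.

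This is the normalization used in the proofs of Ishfaq et al. (2024a).

**Definition 4.2 (Instance parameters).** Let $E_h(y)=\operatorname{span}\{\phi(x,a):\Delta_h(x,a)\le y\}$. The *directional gaps*, the *margin function* and the *total variance* are
$$\Delta_h^{(j)}=\inf\{y\ge0:\dim E_h(y)\ge j\},\qquad\psi(\epsilon)=\sup_{\pi,x_1}\Pr\nolimits_\pi\big(\exists h:0<\Delta_h(x_h,a_h)<\epsilon\big),$$
$$\mathrm{Var}^*=\sup_{h,x,\pi}\mathbb E_\pi\Big[\sum_{h'\ge h}\mathbb V_{h'}V^*_{h'+1}(x_{h'},a_{h'})\,\Big|\,x_h=x\Big],$$
with $\inf\emptyset=\infty$. Let $\Delta_{\min}$ be the infimum of the positive gaps.

For tabular features, $\Delta_h^{(1)}\le\dots\le\Delta_h^{(d)}$ are the sorted gaps of all state-action pairs. We always have $\mathrm{Var}^*\le2H^2$ (Lemma E.5).

**Theorem 4.3.** Fix any $\delta\in(0,1)$ and any linear MDP. With probability at least $1-\delta$, Algorithm 1 satisfies, for all $\epsilon>0$ simultaneously,
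$$\mathrm{Regret}(K)\le C\iota^{12}\,\bar m\sum_{h=1}^H\sum_{j=1}^d\frac{\mathrm{Var}^*}{\max\{\Delta_h^{(j)},\epsilon\}}+\epsilon\,\psi(\epsilon)K+C\iota^{16}\,md^2H^3,$$
where $C$ is an absolute constant.

**Corollary 4.4.** On the same event, the regret is at most $\tilde O(md^2H^3)$ plus any one of the following:

(a) $\tilde O(\bar mdH\,\mathrm{Var}^*/\Delta_{\min})\le\tilde O(\bar mdH^3/\Delta_{\min})$, if $\Delta_{\min}>0$;

(b) $\tilde O\big((\bar mdH^3)^{\frac{1+\varsigma}{2+\varsigma}}(L_0K)^{\frac1{2+\varsigma}}\big)$, if $\psi(\epsilon)\le L_0\epsilon^\varsigma$ for all $\epsilon$, where $L_0,\varsigma>0$;

(c) $\tilde O(\sqrt{\bar md\,\mathrm{Var}^*\,T})\le\tilde O(\sqrt{\bar md}\,H\sqrt T)$, always.

For (a), note that $\psi(\Delta_{\min})=0$. For (b) and (c), optimize $\epsilon$, using $\psi\le1$ in (c). The regret is also at most $T$, and $\min\{T,d^3H^3\}\le d^{3/2}H^{3/2}\sqrt T$. So (c) implies the rate of Ishfaq et al. (2024a) for every $K$ and $\delta$.

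**Theorem 4.5.** There are absolute constants $c,C>0$ such that the following holds. Let $d\ge10$, $H\ge4$, $|\mathcal A|\ge2$, $0<\Delta\le H/20$ and $K\ge CmdH^3/\Delta^2$. For every algorithm there is a linear MDP with a fixed initial state and $\Delta_{\min}\ge\Delta$ on which
$$\mathbb E[\mathrm{Regret}(K)]\ge c\,mdH^3/\Delta .$$

Take $\delta=1/K$ and $\Delta\le1/d$, so that the additive term in Corollary 4.4 is dominated. For $K$ as above, the minimax regret with oblivious initial states and minimum gap at least $\Delta$ is then $\tilde\Theta(mdH^3/\Delta)$.

**Remark 4.6.** Theorem 4.3 concerns a new algorithm rather than the single-chain LMC-LSVI. Its Langevin spreads serve as confidence widths, so its exploration is optimistic. The factor $m$ in the leading term is proved only for oblivious initial states, and it becomes $d$ for adaptive ones. We do not claim that the additive term or the logarithmic powers are optimal.

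**Table 1.** Regret in linear MDPs, without logarithms. The last column gives leading terms.

| Algorithm | Worst case | With a minimum gap |
|---|---|---|
| LSVI-UCB (Jin et al., 2020; He et al., 2021a) | $d^{3/2}H^{3/2}\sqrt T$ | $d^3H^5/\Delta_{\min}$ |
| LMC-LSVI (Ishfaq et al., 2024a) | $d^{3/2}H^{3/2}\sqrt T$ | – |
| LSVI-ASE (Ishfaq et al., 2024b) | $dH^{3/2}\sqrt T$ | – |
| LSVI-UCB++ (He et al., 2023; Zhang et al., 2026) | $dH\sqrt T+d^7H^8$ | $d^2H^3/\Delta_{\min}$ |
| VA-LSVI-UCB++ (Zhao et al., 2026) | $dH\sqrt T+d^5H^4$ | – |
| **Layered LMC-LSVI** | $\sqrt{\bar md}\,H\sqrt T+md^2H^3$ | $\bar mdH^3/\Delta_{\min}$ |
| **Lower bound (Theorem 4.5)** | | $mdH^3/\Delta_{\min}$ |

## 5 Conclusion and Future Work

Langevin chains suffice to attain the optimal gap-dependent leading term in linear MDPs, for every size of the action set. It remains open to reduce the additive term, to find the optimal rate with few actions and adaptive initial states, and to obtain similar guarantees with a constant number of Langevin updates per episode.

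## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Agarwal, Jin, Zhang (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. COLT.
- Ash, Zhang, Goel, Krishnamurthy, Kakade (2022). Anti-concentrated confidence bonuses for scalable exploration. ICLR.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
- Azar, Osband, Munos (2017). Minimax regret bounds for reinforcement learning. ICML.
- Chen, Zhou, Zhang, Fazel, Du (2025). Sharp gap-dependent variance-aware regret bounds for tabular MDPs.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Davidson, Szarek (2001). Local operator theory, random matrices and Banach spaces. Handbook of the Geometry of Banach Spaces.
- Domingues, Ménard, Kaufmann, Valko (2021). Episodic reinforcement learning in finite MDPs: Minimax lower bounds revisited. ALT.
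- Dwork, Roth (2014). The Algorithmic Foundations of Differential Privacy.
- He, Zhou, Gu (2021a). Logarithmic regret for reinforcement learning with linear function approximation. ICML.
- He, Zhou, Gu (2021b). Uniform-PAC bounds for reinforcement learning with linear function approximation. NeurIPS.
- He, Zhao, Zhou, Gu (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. ICML.
- Ishfaq, Lan, Xu, Mahmood, Precup, Anandkumar, Azizzadenesheli (2024a). Provable and practical: Efficient exploration in reinforcement learning via Langevin Monte Carlo. ICLR; arXiv:2305.18246.
- Ishfaq, Tan, Yang, Lan, Lu, Mahmood, Precup, Xu (2024b). More efficient randomized exploration for reinforcement learning via approximate sampling. arXiv:2406.12241.
- C. Jin, Yang, Wang, Jordan (2020). Provably efficient reinforcement learning with linear function approximation. COLT.
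- T. Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Simchowitz, Jamieson (2019). Non-asymptotic gap-dependent regret bounds for tabular MDPs. NeurIPS.
- Xie, Foster, Bai, Jiang, Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- Xu, Zheng, Mazumdar, Azizzadenesheli, Anandkumar (2022). Langevin Monte Carlo for contextual bandits. ICML.
- Yang, Barron (1999). Information-theoretic determination of minimax rates of convergence. Annals of Statistics.
- Zhang, Zheng, Xue (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
- Zhao, Di, He, Zhao, Ji, Gu (2026). Efficient variance-aware reinforcement learning in time-inhomogeneous linear MDPs. arXiv:2611.23596.
- Zhou, Gu (2022). Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. NeurIPS.
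- Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. ICML.

## A Related Work

**Langevin exploration.** Proposition 3.1 is the cold-start case of a computation of Xu et al. (2022) and Ishfaq et al. (2024a). We use no other lemma of those papers. Ash et al. (2022) estimate elliptical bonuses by regressions on random noise.

**Levels and weights.** Levels that preserve independence go back to Auer (2002) and Chu et al. (2011). He et al. (2021b) use levels in linear MDPs for uniform-PAC bounds. T. Jin (2026) shows that adaptive contexts make finite-action linear bandits strictly harder than oblivious ones.

Our weights, and the splitting of a target into $V^*$ and a small remainder, follow Azar et al. (2017), Zhou and Gu (2022), He et al. (2023) and Zhao et al. (2026). Enclosing later value functions in a wider pair resembles the over-optimism of Agarwal et al. (2023). Domination of all transitions by one measure is familiar from work on coverability (Xie et al., 2023).

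**Comparison to Zhang et al. (2026).** This is the closest work on gap-dependent regret. It analyzes LSVI-UCB++ through random suffixes of episodes, and we too work with a suffix. Our absorption of small bonuses into gaps is a form of the clipping of Simchowitz and Jamieson (2019) and Chen et al. (2025). The new step is Lemma B.4, which makes a suffix analysis compatible with levels. Its shift of a random threshold is borrowed from the sparse vector technique (Dwork and Roth, 2014).

Our lower bound uses the waiting state of Domingues et al. (2021) and a universal predictor in the spirit of Yang and Barron (1999). It has the factor $m$ where the bound of Zhang et al. has $\log K$.

## B Proof of the Regret Bound of Layered LMC-LSVI

**Additional notation.** A quantity is *polynomial* if it is at most $(2dHK\iota)^c$, with $c$ absolute and independent of $c_0$. For such a quantity $P$, taking $c_0$ large makes $\log(P/\delta)$ smaller than any prescribed constant multiple of $\iota$. We use this finitely many times. In particular $\iota\ge\max\{64,22N\}$, so $C_\ell\ge\iota/2$. Also $\kappa\ge\iota^3$.

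Let $\Lambda_h^{k,\ell}$ and $\Sigma_h^{k,\ell}$ be the weighted and unit-weight Gram matrices of $\mathcal D_h^{k,\ell}$. Let $\Gamma_h^{k,\ell}$ be the weighted Gram matrix of $\mathcal H_h^{k,\ell}$. With the same indices, define
$$b=\alpha\|\phi\|_{\Lambda^{-1}},\quad p=\gamma\|\phi\|_{\Sigma^{-1}},\quad e=\min\{b,1\},\quad s=e+p^2,\quad o=\min\{p^2,H\}.$$
These five functions are nonincreasing in $k$ and in $\ell$. Also put $q=\Omega\|\phi\|_{\Lambda^{-1}}^2$ and $\xi=1/(\kappa R^2K)$. Since $1=\phi^\top\mu_h(\mathcal S)\le\sqrt d\|\phi\|$ and $\Sigma\preceq KI$,
$$s\ge o\ge H/K\ge2R\xi.\tag{4}$$

At a fixed step $h$, a subscript $i$ denotes evaluation at $(x_h^i,a_h^i)$, and $\omega_i=\omega_h^i$. The noise of a function $f$ is $n_i(f)=f(x^i_{h+1})-(\mathbb P_hf)_i$. The *reference functions* are $V^*_{h+1}$ and $(V^*_{h+1})^2/(2H)$.

### B.1 Supporting Lemmas

Let $B^k$ be the set of states $x$ at which, for some action, one of the following fails in episode $k$.

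- **(P1)** Every fit, with Gram matrix $A$, has $|\phi^\top(w-\hat w)|\le\sqrt{m\iota}\,\|\phi\|_{A^{-1}}$.
- **(P2)** Every spread lies within a factor $1\pm1/\iota$ of $\|\phi\|_{A^{-1}}$.
- **(P3)** (Imposed only if $\bar m<d$.) For every $h$, $j\in[N-1]$ and reference function $f^*$, with $c_i=\omega_i\phi^\top(\Gamma_h^{k,j})^{-1}\phi_i$ and $i$ ranging over $\mathcal H_h^{k,j}$,
$$\Big|\sum_ic_in_i(f^*)\Big|\le\Big(2t\sum_ic_i^2(\mathbb V_hf^*)_i\Big)^{1/2}+Ht\max_i|c_i| .$$

Let $B=\bigcup_kB^k$. Outside $B^k$, (P2) and (3) give
$$q\le\frac4{\kappa\alpha^2},\qquad\Omega\|\phi\|_{\Lambda^{-1}}\le\frac2{\alpha\kappa R}.\tag{5}$$

**Lemma B.1 (Exceptional states).** With probability at least $1-\delta/2$, all of the following hold. Every chain output has norm at most $W=(RK+\sqrt{d\iota})/\sqrt\lambda$. We have $x_h^k\notin B^k$ for all $k$ and $h\le H$. Finally, $\mathbb P_h(B\mid x,a)\le\xi$ for all $h,x,a$.

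Let $\mathcal V$ contain $0$ and all functions $\overline V,\underline V,\underline V^2/(2H)$ obtainable from (2), for any $h$ and $\ell$, with arbitrary chain outputs of norm at most $W$.

**Lemma B.2 (Concentration).** There is an event $\mathcal E$ of probability at least $1-\delta$ on which the conclusions of Lemma B.1 and the following statements hold for all indices.

(a) For $f\in\mathcal V$, $\|\sum_{i\in\mathcal D}\phi_in_i(f)\|_{\Sigma^{-1}}\le2R\sqrt D$.

(b) $\Gamma_h^{k,\ell}\succeq\Lambda_h^{k,\ell}/4$ for $\ell\le N-1$.

(c) Suppose $\|u\|\le\kappa\sqrt{t/\lambda}$ and $\omega_i|\phi_i^\top u|\le1/(2R)$ for all $i\in\mathcal H$. For $f\in\mathcal V$ and a reference function $f^*$,
$$\sum_{i\in\mathcal H}\omega_i\phi_i^\top u\;n_i(f-f^*)\le\sum_{i\in\mathcal H}(\omega_i\phi_i^\top u)^2\,(\mathbb V_h(f-f^*))_i+D .$$
The same holds with $f^*$ in place of $f-f^*$ and $d\iota$ in place of $D$.

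(d) With $q$ and $\Sigma$ taken at the level in use at step $h$, for every $y\ge0$,
$$\sum_k\mathbb E_{\pi^k}\big[\mathbf 1\{\Delta_h\le y\}\min\{1,q_h\}\big]\le\iota^3\dim E_h(y),\qquad\sum_k\mathbb E_{\pi^k}\min\{1,\|\phi\|^2_{\Sigma_h^{-1}}\}\le\iota^3d .$$

**Lemma B.3 (Nested bounds).** On $\mathcal E$, the following hold for all $k,h$, all $\ell\in[N]$, all $x\notin B^k$ and all $a$. Unmarked functions belong to episode $k$ and level $\ell$.

(i) We have
$$\min\{R_h,\mathbb T_h\overline V_{h+1}+(C_\ell-3)s\}\le\overline Q_h\le\mathbb T_h\overline V_{h+1}+(C_\ell+5)s+2e^{\ell-1},$$
$$\mathbb T_h\underline V_{h+1}-(C_\ell+5)s-2e^{\ell-1}\le\underline Q_h\le\max\{0,\mathbb T_h\underline V_{h+1}-(C_\ell-3)s\}.$$
In particular, $\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})\le g$.

(ii) $\underline Q_h\le Q_h^*\le\overline Q_h$ and $g\ge o$.

(iii) If $i<k$, $1\le j<\ell$ and $x\notin B^i$, then $\underline Q_h^{i,j}\le\underline Q_h$ and $\overline Q_h\le\overline Q_h^{i,j}$.

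(iv) $\max\{\mathbb V_hV^*_{h+1},\kappa Rg\}\le v\le\mathbb V_hV^*_{h+1}+2\kappa Rg$.

For the last lemma, freeze the functions of episode $k$ and consider a fresh run of $\pi^k$ from $x_1^k$, including its thresholds. Let $\chi$ be its first step in $B^k$, or $H+1$ if there is none. Let $\tau$ be its first step before $\chi$ with a positive gap, or $\chi$ if there is none. Evaluating each function at the level in use, put
$$\mathsf S_k=\mathbb E_{\pi^k}\sum_{\tau\le h<\chi}e_h,\qquad\mathsf O_k=\mathbb E_{\pi^k}\sum_{h<\chi}o_h,\qquad\mathsf Z_k=\iota^4(\mathsf S_k+\mathsf O_k).$$
Let $\mathrm{Reg}_k$ be the regret of episode $k$.

**Lemma B.4 (Charging after the first mistake).** On $\mathcal E$, we have $\mathrm{Reg}_k\le\mathsf Z_k$, and $\mathbb E_{\pi^k}[\mathbf 1\{\tau\le h<\chi\}g_h]\le\mathsf Z_k$ for every $h$.

### B.2 Regret Analysis

*Proof of Theorem 4.3.* Work on $\mathcal E$, at a state outside $B^k$. By (4) and Lemma B.3, $v\ge1/K$. So $1/\Omega$ equals $v$, $\kappa R\hat b$ or $\kappa\hat b^2$. Since $b^2=\alpha^2q/\Omega$ and $\hat b\le2b$, these cases give, respectively,
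$$b=\alpha\sqrt{vq},\qquad b\le2\alpha^2\kappa Rq,\qquad1\le4\alpha^2\kappa q .$$
As $4\alpha^2\kappa\le2\alpha^2\kappa R\le\gamma^2$, we get $e\le\alpha\sqrt{vq}+\gamma^2q$ in every case.

Write $v^*=\mathbb V_hV^*_{h+1}$ and $\Delta^\epsilon=\max\{\Delta_h,\epsilon\}$. By Lemma B.3(iv), $\sqrt v\le\sqrt{v^*}+\sqrt{2\kappa Rg}$. Two applications of the AM–GM inequality yield
$$\iota^4e\le\frac{v^*\Delta^\epsilon}{8\mathrm{Var}^*}+\frac g{4H}+\Big(\frac{2\iota^8\alpha^2\mathrm{Var}^*}{\Delta^\epsilon}+2\iota^8\alpha^2\kappa RH+\iota^4\gamma^2\Big)q.\tag{6}$$
The first term is omitted if $\mathrm{Var}^*=0$.

The gap of the first mistake is either at least $\epsilon$ or in $(0,\epsilon)$. Hence $\epsilon\Pr(\tau<\chi)\le\mathrm{Reg}_k+\epsilon\psi(\epsilon)$. Using $v^*\le\mathrm{Var}^*$, and the definition of $\mathrm{Var}^*$ from time $\tau$ onward,
$$\mathbb E_{\pi^k}\sum_{\tau\le h<\chi}v^*\Delta^\epsilon\le\mathrm{Var}^*\big(\mathrm{Reg}_k+\epsilon\Pr(\tau<\chi)\big)\le\mathrm{Var}^*\big(2\,\mathrm{Reg}_k+\epsilon\psi(\epsilon)\big).$$

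Sum (6) over $\tau\le h<\chi$ and take expectations. By Lemma B.4, the first two terms contribute at most $\mathsf Z_k/2+\epsilon\psi(\epsilon)/8$. By (5), $q\le1$ before time $\chi$. Therefore
$$\mathsf Z_k\le\epsilon\psi(\epsilon)+2\iota^4\mathsf O_k+2\,\mathbb E_{\pi^k}\sum_h\Big(\frac{2\iota^8\alpha^2\mathrm{Var}^*}{\Delta^\epsilon}+2\iota^8\alpha^2\kappa RH+\iota^4\gamma^2\Big)\min\{1,q_h\}.\tag{7}$$

We have $1/\Delta^\epsilon=\int_\epsilon^\infty y^{-2}\mathbf 1\{\Delta_h\le y\}\,dy$ and $\dim E_h(y)\le\#\{j:\Delta_h^{(j)}\le y\}$. So Lemma B.2(d) gives
$$\sum_k\mathbb E_{\pi^k}\frac{\min\{1,q_h\}}{\Delta^\epsilon}\le\iota^3\sum_{j=1}^d\frac1{\max\{\Delta_h^{(j)},\epsilon\}} .$$
It also gives $\sum_{k,h}\mathbb E_{\pi^k}\min\{1,q_h\}\le\iota^3dH$ and $\sum_k\mathsf O_k\le\gamma^2\iota^3dH$.

Finally, $\alpha^2=O(\bar m\iota)$, $\alpha^2\kappa=O(md\iota^4)$, $R=4\iota H$ and $\gamma^2=O(mdH^2\iota^6)$. Summing (7) over $k$ and using $\mathrm{Reg}_k\le\mathsf Z_k$ proves the theorem. ∎

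## C Proof of Supporting Lemmas

### C.1 Proof of Proposition 3.1

The update is $w-\hat w\leftarrow S(w-\hat w)+2\sqrt\eta Z$. Unrolling it gives the stated mean and the covariance $4\eta\sum_{j<J}S^{2j}$. Now use $I-S^2=4\eta A(I-\eta A)$. ∎

### C.2 Proof of Lemma B.1

**The chains.** Condition on the input of a fit or a spread. Targets lie in $[0,R]$ and weights are at most $K$, so $\|\hat w\|_A\le RK$. Also $\|S^J\|\le e^{-\iota}$. By Proposition 3.1, the mean of an output is within $1$ of $\hat w$ in the $A$-norm. Its standard deviation in any direction $\phi$ is within a factor $1\pm1/(4\iota)$ of $\|\phi\|_{A^{-1}}$. There are polynomially many chains, so by Lemma E.1 the norm bound fails with probability at most $\delta/10$.

For (P1) and (P2), apply Lemma E.1 with deviation $\sqrt{m\iota}/8$. If $m=d$, apply it to the whitened vectors, which covers all $\phi$ at once. If $m<d$, fix $x$ and apply it in dimension one to each of the at most $2^m$ actions. In both cases, the relative sampling error of a spread is at most $\sqrt{m\iota}/(4\sqrt M)=1/(4\iota)$. Each call thus violates (P1) or (P2) at a fixed $x$ with conditional probability at most $2^{m+1}e^{-m\iota/128}\le4e^{-\iota/128}$.

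**Independence of held-out data.** Suppose $\bar m<d$. Then the initial states are oblivious and $|\mathcal A|\le2^m$. Realize each transition as a function of the current pair and an independent uniform variable $U_h^i$. Fix $h$ and $j\in[N-1]$. Condition on all labels, thresholds and Langevin noises, and on all $U_{h'}^i$ with $z_i\ne j$ or $h'<h$.

We claim that this determines the functions of levels at most $j$ in every episode. These functions use only earlier transitions with level at most $j$ and label less than $j$. Levels never decrease within an episode, and the test at level $\ell$ involves only levels $\ell-1$ and $\ell$. Once these functions are known, an episode with $z_i\ne j$ can therefore be simulated until its level exceeds $j$. The claim follows by induction over episodes.

An episode with $z_i=j$ can likewise be simulated up to the action at step $h$, or until its level exceeds $j$. So the set $\mathcal H_h^{k,j}$ and its triples $(x_h^i,a_h^i,\omega_h^i)$ are determined. The corresponding variables $U_h^i$ remain independent and uniform. Thus the $c_i$ are constants and the $n_i(f^*)$ are independent and centered. By Bernstein's inequality, each instance of (P3) fails with probability at most $2e^{-t}$.

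**From fixed states to visited states.** A union bound now gives $\Pr(x\in B^k)\le\delta_1:=\delta\xi/(10dHK)$ for each fixed $x$. The deterministic measure $\nu_h=\sum_j|\mu_h^{(j)}|$ has mass at most $d$, and $\mathbb P_h(\cdot\mid x,a)\le\nu_h$. By Fubini's theorem, $\mathbb E\,\nu_h(B^k)\le d\delta_1$. Markov's inequality gives $\max_h\nu_h(B)\le\xi$ except with probability $\delta/10$.

The set $B^k$ is determined before episode $k$ is played. Hence $\Pr(x_h^k\in B^k)\le\mathbb E\,\nu_{h-1}(B^k)\le d\delta_1$ for $h\ge2$. An oblivious $x_1^k$ is a fixed state. An adaptive $x_1^k$ is chosen before the chains run, and (P3) is then not imposed. In both cases $\Pr(x_1^k\in B^k)\le\delta_1$. Adding the failure probabilities proves the lemma. ∎

### C.3 Proof of Lemma B.2

The label $z_i$ is independent of the past and of the trajectory of episode $i$. We may therefore reveal it before that trajectory in (a) and (c), and after it in (b) and (d). Each part is allowed failure probability $\delta/8$.

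A member of $\mathcal V$ is specified by its type, $h$, $\ell$ and $3M+2$ vectors of norm at most $W$. It depends on these vectors with a polynomial Lipschitz constant in the supremum norm. So at each inverse-polynomial scale used below, the logarithm of the covering number of $\mathcal V$ is at most $D/4$.

**(a)** Apply Lemma E.2 to the features $\phi_i\mathbf 1\{z_i=0,\ell_h^i\le\ell\}$ at scale $\sqrt\lambda/K$, with a union bound over $h$ and $\ell$.

**(b)** For $\ell=0$ both matrices equal $\lambda I$. For $\ell\ge1$ and fixed $u$, let
$$X_i=\mathbf 1\{\ell_h^i\le\ell\}\min\{1,\omega_i(\phi_i^\top u)^2\}\big(\mathbf 1\{z_i=0\}-2\cdot\mathbf 1\{z_i=\ell\}\big).$$
Since $e^y+e^{-2y}\le2$ on $[0,1/4]$, the process $\exp(\frac14\sum_iX_i)$ is a supermartingale. Markov's inequality and an inverse-polynomial net give $\sum_{i<k}X_i\le d\iota$ for all $k,h,\ell$ and all $\|u\|\le\sqrt{2d\iota/\lambda}$.

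Take $u$ with $\|u\|_{\Lambda}^2=2d\iota$, where $\Lambda=\Lambda_h^{k,\ell}$. If $i<k$ and $\ell_h^i\le\ell$, then $\Lambda\succeq\Lambda_h^{i,\ell_h^i}$. By (5), $\omega_i(\phi_i^\top u)^2\le8d\iota/(\kappa\alpha^2)\le1$, so the truncation is inactive. Hence $2d\iota\le2\|u\|_\Gamma^2+d\iota$, which is $\|u\|_\Gamma^2\ge\|u\|_\Lambda^2/4$.

**(c)** Fix $u$ and $f$. Let $X_i=[\omega_i\phi_i^\top u]_{[-1/(2R),1/(2R)]}\,n_i(f-f^*)$ for held-out indices, and $X_i=0$ otherwise. These are martingale differences with $|X_i|\le1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the process $\exp\sum_i(X_i-\mathbb E[X_i^2\mid\text{past}])$ is a supermartingale.

Both sums are Lipschitz in $(u,f)$ with polynomial constants. Take a union bound over the indices and over nets whose rounding error is at most $1$. The resulting logarithmic term is at most $D/2$. For $f^*$ alone, only $u$ needs a net, and the term is at most $d\iota/2$.

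**(d)** For each $h$ there are at most $d$ distinct nonzero subspaces $E=E_h(y)$. Fix one, and let
$$X_k=\mathbf 1\{z_k=0,\ \phi(x_h^k,a_h^k)\in E\}\min\{1,q_h\}.$$
Consider the episodes counted here that use a given level. In each of them, $\Lambda$ dominates the Gram matrix of the earlier such episodes. Lemma E.3, applied inside $E$ and summed over levels, gives $\sum_kX_k\le2N\dim E\,\log(1+K^2/\lambda)$.

Since $e^{-y}\le1-y/2$ on $[0,1]$, with probability $1-\delta'$ we have $\sum_k\mathbb E[X_k\mid\text{past}]\le2\sum_kX_k+2\log(1/\delta')$. Here the past includes the functions computed in episode $k$. As $\Pr(z_k=0)=1/N$, a union bound over $h$ and $E$ proves the first claim. The second is the same argument with unit weights and $E=\mathbb R^d$. ∎

### C.4 Proof of Lemma B.3

We use induction on $k$ and, for each $k$ and $\ell$, backward induction on $h$.

**Step 1: accuracy of the fits.** Each target is $r+f$ or $f$, with $f\in\{\overline V_{h+1},\underline V_{h+1},\underline V_{h+1}^2/(2H)\}$. Its conditional mean is $\phi^\top w^\circ$ for some $w^\circ$ with $\|w^\circ\|\le\sqrt dR$. We have
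$$\hat w-w^\circ=A^{-1}\Big(\sum_i\omega_i\phi_in_i(f)-\lambda w^\circ\Big),\qquad\|\lambda w^\circ\|_{A^{-1}}\le1,$$
with $\omega_i=1$ for the training fit. For that fit, Lemma B.2(a) and (P1) give
$$|F_2-\phi^\top w^\circ|\le(2R\sqrt D+1+\sqrt{m\iota})\|\phi\|_{\Sigma^{-1}}\le p/2 .$$

For the held-out fit, let $\Gamma=\Gamma_h^{k,\ell-1}$ and let $f^*$ be the reference function matching $f$. Take $i\in\mathcal H_h^{k,\ell-1}$ and put $j=\ell_h^i<\ell$. The map $y\mapsto y^2/(2H)$ is $1$-Lipschitz on $[0,H]$. So (ii) and (iii) at step $h+1$ give $|f-f^*|\le\overline V^{i,j}_{h+1}-\underline V^{i,j}_{h+1}$ outside $B$.

Let $g_i$ be the value of $g_h^{i,j}$ at the stored pair. Parts (i) and (ii) for episode $i$, together with (4), give $(\mathbb P_h|f-f^*|)_i\le g_i+2R\xi\le2g_i$. We also have $|f-f^*|\le R$ and $\mathbb V_hf^*\le\mathbb V_hV^*_{h+1}$. Part (iv) for episode $i$, inequality (5) and Lemma B.2(b) now yield
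$$\omega_i(\mathbb V_h(f-f^*))_i\le\frac2\kappa,\qquad\omega_i(\mathbb V_hf^*)_i\le1,\qquad\omega_i\|\phi_i\|_{\Gamma^{-1}}\le\frac1{7\sqrt t\,\kappa R}.\tag{8}$$

Let $\zeta=\sum_i\omega_i\phi_in_i(f-f^*)$. If $\zeta\ne0$, apply Lemma B.2(c) with $u=\kappa\sqrt t\,\Gamma^{-1}\zeta/\|\zeta\|_{\Gamma^{-1}}$, which is admissible by (8). This gives $\kappa\sqrt t\,\|\zeta\|_{\Gamma^{-1}}\le2\kappa t+D$, so $\|\zeta\|_{\Gamma^{-1}}\le3\sqrt t$.

Let $\zeta^*=\sum_i\omega_i\phi_in_i(f^*)$. Then $|\phi^\top\Gamma^{-1}\zeta^*|\le2\sqrt t\,\|\phi\|_{\Gamma^{-1}}$. If $\bar m<d$, this follows from (P3) and (8). If $\bar m=d$, it follows from the second form of Lemma B.2(c), with $u=\sqrt t\,\Gamma^{-1}\zeta^*/\|\zeta^*\|_{\Gamma^{-1}}$ and $t=d\iota$.

Adding the ridge and sampling errors, and using Lemma B.2(b),
$$|F_1-\phi^\top w^\circ|\le7\sqrt t\,\|\phi\|_{\Gamma^{-1}}\le b^{\ell-1}/2 .$$
Put $\bar b=\min\{b^{\ell-1},p\}$. By (P2),
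$$\mathsf U[y]-\phi^\top w^\circ\in[\bar b/4,2\bar b],\qquad\phi^\top w^\circ-\mathsf L[y]\in[\bar b/4,2\bar b].\tag{9}$$

**Step 2: parts (i) and (ii).** By (P2), $|C_\ell\hat s-C_\ell s|\le3s$. Considering $p\le1$ and $p>1$ separately shows $\bar b\le e^{\ell-1}+p^2$. Also $\mathbb T_h\overline V_{h+1}\in[0,R_h]$ and $\mathbb T_h\underline V_{h+1}\in[0,H-h+1]$. Now (9) gives (i).

By induction, $\mathbb T_h\overline V_{h+1}\ge Q_h^*-R\xi$ and $\mathbb T_h\underline V_{h+1}\le Q_h^*+R\xi$. With (4), (9) and $R_h\ge2H$, this gives (ii) in the stronger form
$$\underline Q_h\le Q_h^*\le\overline Q_h-\max\{o,\ \min\{\bar b,H\}/4\}.\tag{10}$$

**Step 3: part (iii).** Both $s$ and $e^{\ell-1}$ are at most $s^{i,j}$. By (i), the induction hypothesis and (4),
$$\overline Q_h\le\mathbb T_h\overline V_{h+1}^{i,j}+R\xi+(C_\ell+7)s^{i,j}\le\mathbb T_h\overline V^{i,j}_{h+1}+(C_j-3)s^{i,j},$$
because $C_j\ge C_\ell+11$. Since also $\overline Q_h\le R_h$, part (i) for episode $i$ gives $\overline Q_h\le\overline Q_h^{i,j}$. Symmetrically,
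$$\underline Q_h\ge\max\{0,\mathbb T_h\underline V^{i,j}_{h+1}-(C_j-3)s^{i,j}\}\ge\underline Q_h^{i,j}.$$

**Step 4: part (iv).** By (9) and (10),
$$0\le v-\kappa Rg-\mathbb V_h\underline V_{h+1}\le8H\min\{\bar b,H\}\le32Hg .$$
As in Step 1, $\mathbb P_h|\underline V_{h+1}-V^*_{h+1}|\le2g$. Hence $|\mathbb V_h\underline V_{h+1}-\mathbb V_hV^*_{h+1}|\le8Hg$. Part (iv) follows from $\kappa R\ge40H$. ∎

### C.5 Proof of Lemma B.4

Lemmas B.1 and B.3 are now deterministic facts about the frozen functions, and all expectations refer to the fresh run. We drop the index $k$. Since $x_1\notin B^k$, (4) gives $\mathsf O\ge H/K$. Hence $2^{1-N}R\le2\iota\mathsf O$.

**Step 1: drift inequalities.** For a level $\ell$, define
$$X=\overline V^\ell-V^*,\qquad G=\overline V^\ell-\underline V^\ell,\qquad Y=\overline V^{\ell-1}-\overline V^\ell$$
outside $B^k$, and set all three to zero on $B^k$. They vanish at time $\chi$. By Lemma B.3(ii), $0\le X\le G$ and $Y^\ell\le G^{\ell-1}$. Setting them to zero on $B^k$ changes each conditional mean by at most $R\xi\le o$.

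Take $x\notin B^k$ and the greedy action of level $\ell$. Write $e^-=e^{\ell-1}$ and $\mathsf f=\iota e+5\iota o$. Both $\overline Q_h-\mathbb T_h\overline V_{h+1}$ and $\mathbb T_h\underline V_{h+1}-\underline Q_h$ are at most $R=4\iota H$. By Lemma B.3(i), both are therefore at most $(C_\ell+5)e+2e^-+4\iota o$. It follows that
$$\Delta_h+X_h\le\mathbb P_hX_{h+1}+\mathsf f+2e^-,\qquad G_h\le g_h\le\mathbb P_hG_{h+1}+2\mathsf f+4e^-.\tag{11}$$

Since $R_h=R_{h+1}+2\iota$, Lemma B.3(i) at level $\ell-1$ gives
$$\overline V_h^{\ell-1}\ge\mathbb T_h\overline V_{h+1}^{\ell-1}+(C_\ell+8)e^- .$$
For $\ell=1$ this holds by the definition of level $0$. Thus $Y_h-\mathbb P_hY_{h+1}\ge(C_\ell+6)e^--(C_\ell+5)e-5\iota o$. As $e\le e^-$,
$$Y_h-\mathbb P_hY_{h+1}\ge\max\{\tfrac\iota2e^--\mathsf f,\ -5\iota o\}.\tag{12}$$

**Step 2: reduction to the start of a segment.** For $1\le\ell<N$, let $\rho_\ell$ be the step at which level $\ell$ is left, capped at $\chi$. Put $\rho_0=1$ and $\rho_N=\chi$. Level $\ell$ acts at the steps $\rho_{\ell-1}\le h<\rho_\ell$. The exit rule gives $Y^\ell_{\rho_\ell}\ge2G^\ell_{\rho_\ell}\ge0$.

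Fix $\ell$. Write $\rho=\rho_\ell$, $\sigma=\max\{\tau,\rho_{\ell-1}\}$ and $\mathsf F_\ell=\mathbb E\sum_{\sigma\le h<\rho}\mathsf f_h$. Consider the quantities
$$\mathbb E\sum_{\sigma\le h<\rho}\Delta_h\qquad\text{and}\qquad\mathbb E[\mathbf 1\{\sigma\le h<\rho\}g_h]\quad\text{for a fixed }h.$$
By (11) and optional stopping, each is at most
$$\mathbb E\Big[\mathbf 1\{\sigma<\rho\}\Big(G_\rho+\sum_{\sigma\le h<\rho}(2\mathsf f_h+4e_h^-)\Big)\Big]\le\mathbb E[\mathbf 1\{\sigma<\rho\}Y_\sigma]+3\mathsf F_\ell.\tag{13}$$
The inequality in (13) uses $G_\rho\le Y_\rho$ and the first bound in (12).

**Step 3: levels $\ell<N$.** Consider the auxiliary run in which $\vartheta_\ell$ is ignored and level $\ell$ is never left. It is independent of $\vartheta_\ell$. Define $\sigma$ and $\chi$ on this run as above. Let $\rho^{(j)}$ be the first $h\ge\rho_{\ell-1}$ with $Y_h>jG_h$, capped at $\chi$. These times are nondecreasing in $j$.

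When $\vartheta_\ell=j$, the real run agrees with the auxiliary run up to the state at time $\rho^{(j)}$, and its segment consists of the steps $\sigma\le h<\rho^{(j)}$. With $\mathsf F(j)=\mathbb E\sum_{\sigma\le h<\rho^{(j)}}\mathsf f_h$, we thus have $\mathsf F_\ell=\sum_{j\ge2}2^{1-j}\mathsf F(j)$.

For $2\le j\le N$, let $\Phi=(j+1)G-Y$. Since $8(j+1)\le\iota$, the terms in $e^-$ from (11) and (12) have a nonpositive sum. Hence
$$\Phi_h-\mathbb P_h\Phi_{h+1}\le(2j+3)\mathsf f_h .$$
On the event $\{\sigma<\rho^{(j)}\}$, which is known at time $\sigma$, we have $Y_\sigma\le jG_\sigma$. So $\Phi_\sigma\ge G_\sigma\ge Y_\sigma/j$ there. At the later time $\rho^{(j+1)}$ we have $\Phi\le0$. Optional stopping gives
$$\mathbb E[\mathbf 1\{\sigma<\rho^{(j)}\}Y_\sigma]\le j(2j+3)\,\mathsf F(j+1).$$

Now average over $j$. We have $\Pr(\vartheta_\ell=j)=2\Pr(\vartheta_\ell=j+1)$, $\Pr(\vartheta_\ell>N)=2^{1-N}$ and $Y\le R$. Therefore
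$$\mathbb E[\mathbf 1\{\sigma<\rho\}Y_\sigma]\le2N(2N+3)\mathsf F_\ell+2^{1-N}R\le\iota^2\mathsf F_\ell+2\iota\mathsf O.\tag{14}$$

**Step 4: level $N$.** Let $\mathsf W_\ell=\mathbb E\,G^\ell_{\rho_\ell}$, so that $\mathsf W_0\le R$. The exit rule and the second bound in (12) give
$$2\mathsf W_\ell\le\mathbb E\,Y^\ell_{\rho_\ell}\le\mathbb E\,Y^\ell_{\rho_{\ell-1}}+5\iota\mathsf O\le\mathsf W_{\ell-1}+5\iota\mathsf O .$$
Hence $\mathsf W_{N-1}\le2^{1-N}R+5\iota\mathsf O\le7\iota\mathsf O$. At level $N$ we have $\rho=\chi$ and $Y_\chi=0$. Using (12) once more,
$$\mathbb E[\mathbf 1\{\sigma<\rho\}Y_\sigma]=\mathbb E\,Y_\sigma\le\mathsf W_{N-1}+5\iota\mathsf O\le12\iota\mathsf O.\tag{15}$$

**Step 5: summation.** The segments partition $\{\tau\le h<\chi\}$, so $\sum_\ell\mathsf F_\ell\le\iota\mathsf S+5\iota\mathsf O$. Gaps before $\tau$ vanish. Gaps from time $\chi$ onward have expected sum at most $H\Pr(\chi\le H)\le H^2\xi\le\mathsf O$. By (13)–(15), both quantities in the lemma are at most
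$$(\iota^2+3)(\iota\mathsf S+5\iota\mathsf O)+12N\iota\mathsf O+\mathsf O\le\iota^4(\mathsf S+\mathsf O).\qquad∎$$

## D Proof of the Lower Bound

*Proof of Theorem 4.5.* **The instances.** Let
$$m_0=\min\{\lfloor\log_2|\mathcal A|\rfloor,\lfloor(d-4)/6\rfloor\},\quad n=\lfloor(d-4)/(6m_0)\rfloor,\quad H_1=\lfloor H/2\rfloor,\quad\varepsilon=2\Delta/H_1\le\tfrac14 .$$
Then $m_0\asymp m$ and $nm_0\asymp d$.

By Hoeffding's inequality, a Hamming ball of relative radius $1/4$ occupies at most a fraction $e^{-3m_0/4}\le2^{-m_0}$ of $\{\pm1\}^{6m_0}$. Greedy packing thus gives a set $\mathcal C$ of $2^{m_0}$ unit vectors in $\mathbb R^{6m_0}$ with pairwise inner products at most $1/2$. Fix a surjection $a\mapsto u_a$ from $\mathcal A$ onto $\mathcal C$.

There is an initial waiting state, $n$ decision states, and two absorbing states called good and bad. At each step $h<H_1$, the waiting state moves to each decision state with probability $1/(nH)$. Otherwise it stays. A *site* is a pair $(h,j)$ with $2\le h\le H_1$ and $j\in[n]$, and it has a hidden vector $u_{h,j}^*\in\mathcal C$.

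At site $(h,j)$, action $a$ leads to the good state with probability $\frac12+\varepsilon\langle u^*_{h,j},u_a\rangle$, and otherwise to the bad state. Decision states at other steps use probability $\frac12$. The good state pays $1$ in each of the last $H_1$ steps, and all other rewards vanish. Positive gaps occur only at sites, and they are at least $H_1\varepsilon/2=\Delta$.

Give the waiting, good and bad states one basis vector each. Let $\phi(j,a)=(\mathbf e_0+u_a^{(j)})/\sqrt2$, where $\mathbf e_0$ is a fourth basis vector and $u_a^{(j)}$ places $u_a$ in the $j$-th block of coordinates. This uses $4+6m_0n\le d$ coordinates and makes the MDP linear. The squared total variations of its measures sum to at most $5+8n\varepsilon^2\le d$.

**The information at one site.** Draw the hidden vectors independently and uniformly. The sequence of visited sites depends neither on them nor on the actions. Condition on this sequence and on the hidden vectors of all sites but one. Consider visit number $l+1$ to the remaining site.

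The log-loss of the prediction $\frac12+\langle\theta,u_a\rangle$ is convex and $4$-Lipschitz on the ball $\|\theta\|\le\varepsilon$. Define a reference law for the history by generating the first $l$ outcomes at this site from the online predictor of Lemma E.4. This law does not depend on the site's hidden vector.

By Lemma E.4, for every hidden vector, the likelihood ratio of the history against the reference law is at most $\exp(4\varepsilon\sqrt l)$ pointwise. Averaged over the hidden vector, the probability of an optimal action at this visit is therefore at most $2^{-m_0}\exp(4\varepsilon\sqrt l)$. This is at most $2^{-1/2}$ during the first
$$l_0=\big\lceil(m_0\log2/(8\varepsilon))^2\big\rceil$$
visits.

**Summation over sites.** Each site is visited with probability at least $1/(2nH)$ per episode. The assumption on $K$ gives $K\ge2nHl_0$. A binomial variable reaches the integer part of its mean with probability at least $1/2$, so each site has at least $l_0$ visits with probability at least $1/2$. The average regret over instances is then at least
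$$(H_1-1)\,n\cdot\tfrac12l_0(1-2^{-1/2})\,\Delta\ \ge\ c\,mdH^3/\Delta .$$
Some instance attains at least this average. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Davidson and Szarek, 2001, Theorem II.13).** Let $Z$ be an $M\times n$ standard Gaussian matrix with $M\ge n$, and let $y\ge0$. With probability at least $1-2e^{-y^2/2}$, all its singular values are within $\sqrt n+y$ of $\sqrt M$. By Gaussian concentration, a standard Gaussian vector in $\mathbb R^n$ has norm at most $\sqrt n+y$ with probability at least $1-e^{-y^2/2}$.

**Lemma E.2 (Jin et al., 2020, Lemma D.4).** Let $(x_i)$ be adapted to $(\mathcal F_i)$, and let $\phi_i$ be $\mathcal F_{i-1}$-measurable with $\|\phi_i\|\le1$. Put $A_k=\lambda I+\sum_{i\le k}\phi_i\phi_i^\top$. Let $\mathcal V$ be a class of functions bounded by $R$, with $\varepsilon$-covering number $\mathcal N_\varepsilon$ in the supremum norm. With probability at least $1-\delta$, for all $k$ and $f\in\mathcal V$,
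$$\Big\|\sum_{i\le k}\phi_i\big(f(x_i)-\mathbb E[f(x_i)\mid\mathcal F_{i-1}]\big)\Big\|^2_{A_k^{-1}}\le4R^2\Big[\frac d2\log\frac{k+\lambda}\lambda+\log\frac{\mathcal N_\varepsilon}\delta\Big]+\frac{8k^2\varepsilon^2}\lambda .$$

**Lemma E.3 (Abbasi-Yadkori et al., 2011, Lemma 11).** If $u_1,\dots,u_K\in\mathbb R^n$ have squared norms at most $L$ and $A_k=\lambda I+\sum_{i<k}u_iu_i^\top$, then
$$\sum_k\min\{1,\|u_k\|^2_{A_k^{-1}}\}\le2n\log(1+KL/\lambda).$$

**Lemma E.4 (Zinkevich, 2003; fixed-step form).** Consider $l$ convex $L$-Lipschitz losses on a Euclidean ball of radius $\varepsilon$. Projected online gradient descent, started at the center with step size $\varepsilon/(L\sqrt l)$, has regret at most $\varepsilon L\sqrt l$ on every such sequence.

**Lemma E.5.** $\mathrm{Var}^*\le2H^2$.

*Proof.* Under any policy, $0\le\mathbb P_{h'}V^*_{h'+1}(x_{h'},a_{h'})\le V^*_{h'}(x_{h'})\le H$. Starting from $x_h=x$ and telescoping twice,
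$$\mathbb E\sum_{h'\ge h}\mathbb V_{h'}V^*_{h'+1}\le\mathbb E\sum_{h'\ge h}\big[(V^*_{h'})^2-(\mathbb P_{h'}V^*_{h'+1})^2\big]\le2H\,\mathbb E\sum_{h'\ge h}\big[V^*_{h'}-\mathbb P_{h'}V^*_{h'+1}\big]=2HV_h^*(x)\le2H^2.\qquad∎$$
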